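# A Short Proof of Data-Dependent Generalization Bounds for Neural Networks with ReLU

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the generalization bound of Anonymous (2023) for ReLU networks trained by stochastic gradient descent. There are two steps. A telescoping sum bounds the total influence of the training points on the learned parameters, and a packing of boxes in the unit cube turns total influence into a high probability bound. These steps need only the inequalities of Jensen, Markov and Doob. The resulting constant is absolute, and for $\tau$ epochs on $m$ points the factor $2^\tau\log^2 m$ improves to at most $\tau\log m$. The original theorem also asserts that its Lipschitz and smoothness constants stay bounded as $m$ grows. We prove this for the Lipschitz constants and the Hessian, and show that it fails for smoothness measured by difference quotients.

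## 1 Introduction

A network with enough parameters to memorize its training set may still predict well on new data. Anonymous (2023), which we call the *source paper*, relates this behaviour to three quantities attached to stochastic gradient descent (SGD): a Training Lipschitz constant $L_S$, a Training Smoothness constant $K_S$ and a Test Lipschitz constant $L_g$. Its main result (Theorem 5.1) concerns $\tau$ epochs on a sample $S$ of size $m$, with learning rate $\alpha_t=\alpha_0t^{\rho-1}$. It says that $K_S$ and $\mathrm E_r[L_SL_g]$ do not grow with $m$ and that, with probability at least $1-1/m$ over $S$,

$$\mathrm E_r\big|R(S,r)-R_e(S,r)\big|\le c\left(2^\tau\alpha_0\,\mathrm E_r[L_SL_g]\,U\,\frac{\log^2m}{m^{1-\alpha_0K_S/\rho}}+\sqrt{\frac{\log m}{m}}\right).\tag{1}$$

Here $R$ is the risk, $R_e$ is the empirical risk, $r$ is the randomness of SGD, $c$ is independent of $m$, and

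$$\rho=\frac{\log\log m}{\log\tau+\log m},\qquad U=1+\frac{1-\exp(-\alpha_0K_Sm^\rho/\rho)}{\alpha_0K_S}.$$

The hard step is the passage from stability to a high probability bound. The source paper imports it from Feldman & Vondrák (2019). Shorter arguments are now known (Table 1), but each decomposes the error and then combines several estimates.

These arguments also leave a difficulty. For fixed $r$, the points that SGD sees first can be far more influential than the rest, whereas (1) pays only for the *average* influence. Averaging the loss over $r$ equalizes the influences, but it yields a bound on $|\mathrm E_r[R-R_e]|$, which can be smaller than the left side of (1).

We therefore ask: *can the generalization error be bounded directly, for each $r$, by the average influence of the training points?* It can, and the proof takes about a page.

| Paper | Route from stability to generalization | Dependence on the influences |
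|---|---|---|
| Feldman & Vondrák (2019) | Clipping, recursive range and sample size reduction, McDiarmid | Maximum |
| Bousquet et al. (2020) | Centering, dyadic partitions, McDiarmid, Marcinkiewicz–Zygmund, moments to tails | Maximum |
| Nguyen-Cung & Nguyen (2026a) | Double centering, counting fixed points, Poincaré, McDiarmid, transfer from the cube | Maximum |
| Nguyen-Cung & Nguyen (2026b) | Hoeffding decomposition, weak type estimate, interpolation, duality | Root mean square |
| This paper | Second sample, packing of boxes | Mean, which may depend on $S$ |

Table 1: Proofs of high probability bounds for stable algorithms.

Our contributions are as follows.

- In Section 3 we bound the generalization error of any algorithm by the total influence of its training points (Theorem 3.2).
- In Section 4 we bound this total for SGD (Theorem 4.2).
- In Section 5 we deduce a sharper form of (1) with $c=53$, whatever the size of the network.
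- In Sections 5.1 and 5.2 we settle the claim that the constants are bounded. The source paper uses $K_S$ both for a difference quotient and for a Hessian bound. The claim is false in the first sense and true in the second.

## 2 Related Work

Uniform stability is due to Bousquet & Elisseeff (2002). Hardt et al. (2016) applied it to SGD by following two coupled runs, and we use their recursion, as the source paper does.

For an algorithm with uniform stability $\beta$, Feldman & Vondrák (2019) obtained a stability term of order $\beta\log m\log(m/\delta)$ at confidence $1-\delta$. Bousquet et al. (2020) simplified the proof and improved the term to $\beta\log m\log(1/\delta)$. Nguyen-Cung & Nguyen (2026a) removed the remaining $\log m$. Fan & Lei (2024) and Nguyen-Cung & Nguyen (2026b) handle unequal influences through their root mean square, which can exceed their mean by a factor $\sqrt m$.

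The work closest to ours is Nguyen-Cung & Nguyen (2026a, Lemma 3). They interpret the expectation of a product on the discrete cube as the mean number of fixed points of a random map, and bound it by counting pairs of fixed points. Our boxes are a variant of their fixed point events, and the observation that two such events overlap only between two nearby thresholds is theirs.

We change their argument in three ways. Logistic thresholds put the exponential moment directly into the volume of a box. Trimming the boxes until they are disjoint replaces the counting and permits unequal, sample-dependent influences. Symmetrizing the loss itself removes all centering steps.

The estimate for the trimmed volume is a classical ballot-type inequality (Daniels, 1945; Takács, 1967), which we prove by the standard reverse martingale argument. The use of a second sample goes back to Vapnik & Chervonenkis (1971).

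## 3 Weighted Support Stability and Generalization

### 3.1 Terminology

Let $Z_1,\dots,Z_{2m}$ be independent draws from a distribution $D$ on $\mathbb R^d\times\mathcal Y$, with $\mathcal Y$ countable and $m\ge3$. The training set is $S=(Z_1,\dots,Z_m)$. For $J\subseteq[m]=\{1,\dots,m\}$, let $S^J$ be $S$ with $Z_j$ replaced by $Z_{m+j}$ for each $j\in J$. The random choices $r$ of the algorithm are independent of the data. All functions are assumed measurable.

Let $h(S,r,z)\in[0,1]$ be the loss at $z$ of the predictor learned from $S$ and $r$. We study

$$\Delta(S,r)=R(S,r)-R_e(S,r)=\mathrm E_{z\sim D}\,h(S,r,z)-\frac1m\sum_{i=1}^mh(S,r,Z_i).$$

For a vector $b\in[0,\infty)^m$ we write $b_J=\sum_{j\in J}b_j$.

### 3.2 A Weighted Form of Support Stability

We adapt the almost sure (a.s.) support stability of the source paper by giving each training point its own influence.

**Definition 3.1.** An algorithm is *support stable with weights* $b(S,r)\in[0,\infty)^m$ if, for every $r$ and $J\subseteq[m]$, almost surely

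$$|h(S,r,z)-h(S^J,r,z)|\le\max\{b_J(S,r),\,b_J(S^J,r)\}\quad\text{for all }z\in\operatorname{supp}(D).\tag{2}$$

Its *total influence* is $B(S,r)=\sum_jb_j(S,r)$.

If the weights do not depend on $S$, it suffices to check (2) for $|J|=1$. The general case follows by replacing the points one at a time, since every intermediate sample has law $D^m$.

### 3.3 Exponential Concentration of Generalization Error

**Theorem 3.2.** *Let an algorithm be support stable with total influence $B$. For every $r$ and every real $\lambda$,*

$$\mathrm E_S\Big[\big(1-4|\lambda|B\big)_+\,e^{\lambda m\Delta}\Big]\le e^{m\lambda^2/2}.\tag{3}$$

*Moreover, with probability at least $1-1/m$ over $S$,*

$$\mathrm E_r|\Delta|\le24\,\mathrm E_r[B]\,\frac{\log m}{m}+53\sqrt{\frac{\log m}{m}}.\tag{4}$$

*Proof outline.* Choosing one point from each pair $(Z_i,Z_{m+i})$ gives $2^m$ training sets. To each we attach a box in the unit cube whose volume records the exponential of its error. Stability makes the boxes disjoint once a fraction $4|\lambda|B$ is trimmed from each. The remaining volumes sum to at most 1, which gives (3), and Markov's inequality gives (4). Appendix A contains the complete proof.

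When every weight equals a constant $\beta$, put $q=\log(4/\delta)$ and take $\lambda=\pm\min\{1/(8m\beta),\sqrt{2q/m}\}$ in (3). Markov's inequality gives $|\Delta|\le8\beta q+\sqrt{2q/m}$ with probability at least $1-\delta$. This recovers the generalization bound of Nguyen-Cung & Nguyen (2026a). It also applies to the averaged loss $\mathrm E_rh$ of any algorithm that is a.s. support stable in the sense of the source paper.

## 4 Weighted Support Stability of Stochastic Gradient Descent

Let $f(w,z)\in[0,1]$ be the loss of the parameter vector $w$ at $z$, and let $T=\tau m$. The string $r$ fixes the initial vector $w_0$ and the order $i_1,\dots,i_T$ in which the training points are visited. SGD computes

$$w_t=w_{t-1}-\alpha_tg_t,\qquad g_t=\nabla f(w_{t-1},Z_{i_t}),$$

and $h(S,r,z)=f(w_T,z)$. For a network, $\nabla f$ is computed by backpropagation, with a ReLU gate closed when its input is 0.

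### 4.1 The Lipschitz and Smoothness Constants

**Definition 4.1.** Fix $r$, and let primes refer to the run on $S^J$. Nonnegative numbers $L_S,K_S,L_g$ *control* the pair $(S,S^J)$ if

- $\|g_t\|\le L_S$ and $\|g'_t\|\le L_S$ whenever $i_t\in J$;
- $\|g_t-g'_t\|\le K_S\|w_{t-1}-w'_{t-1}\|$ whenever $i_t\notin J$;
- $|f(w_T,z)-f(w'_T,z)|\le L_g\|w_T-w'_T\|$ for all $z\in\operatorname{supp}(D)$.

For $|J|=1$, these are the three inequalities through which the constants enter the source paper's proof (its Appendix B). Either of the following conventions suffices for us.

**S1.** The constants may depend on $D$, $m$ and $r$, but not on the sample drawn. They a.s. control every pair with $|J|=1$.

**S2.** The constants may also depend on the sample. For every $J$, the pair $(S,S^J)$ is a.s. controlled by the constants of at least one of its two members.

S1 corresponds to the source paper's argument, whose concentration theorem needs a stability parameter common to almost all samples. S2 allows the bound to vary with the sample. For example, if $K_S$ and $L_g$ are valid for all pairs, then $L_S$ can be the largest gradient norm actually observed while training on $S$.

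### 4.2 The Total Influence for SGD

**Theorem 4.2.** *Assume S1 or S2, and let $0\le\alpha_t\le\alpha_0t^{\rho-1}$. Then SGD is support stable with total influence*

$$B\le2\,\tau^\rho\alpha_0\,L_SL_g\,U\,m^{\alpha_0K_S/\rho}.\tag{5}$$

*Proof outline.* A visit to a replaced point at time $t$ separates the runs by at most a further $2\alpha_tL_S$. Each later step $s$ magnifies this by at most $1+\alpha_sK_S$. Summing over all training points counts every step once, and the sum telescopes. Appendix B contains the complete proof.

## 5 Neural Networks with ReLU Activation

We use the assumptions of the source paper, except for its countability condition on the inputs, which we do not need.

**N1.** The network is fully connected, with ReLU hidden units and a single output.

**N2.** SGD is run for $\tau$ epochs on $S\sim D^m$.

**N3.** The loss takes values in $[0,1]$ and has bounded first and second derivatives in the prediction. The learning rate is $\alpha_t=\alpha_0t^{\rho-1}$. The inputs and the spectral norms of the weight matrices visited by SGD are bounded.

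**Theorem 5.1.** *Assume N1, N2 and N3.*

*(i) Let $L_S,K_S,L_g$ satisfy S1 or S2, with the same $K_S$ for all $r$. With probability at least $1-1/m$,*

$$\mathrm E_r|R(S,r)-R_e(S,r)|\le48\,\tau^\rho\alpha_0\,\mathrm E_r[L_SL_g]\,U\,\frac{\log m}{m^{1-\alpha_0K_S/\rho}}+53\sqrt{\frac{\log m}{m}}.$$

*In particular, (1) holds with $c=53$.*

*(ii) For a fixed network and fixed bounds in N3, the constants $L_S$ and $L_g$ can be chosen independent of $m$, $S$ and $r$. So can $K_S$, if it is read as a bound on the Hessians met in training. Under this reading, or any other choice of nonnegative constants, (1) holds with probability at least $1-1/m$ for some $c$ independent of $m$.*

Part (i) is the stability bound. Part (ii) covers the remaining assertions of the original theorem by standard estimates, and its $c$ depends on the network.

### 5.1 Bounds on the Constants of a ReLU Network

Suppose the network has $H$ weight matrices and $n$ parameters. Let $X$ bound the input norms, $C$ the two derivatives of the loss, and $\Lambda\ge1$ the spectral norms. Let $\mathcal W$ be the set of parameter vectors whose matrices all have spectral norm at most $\Lambda$.

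**Proposition 5.2.** *For every $z\in\operatorname{supp}(D)$, the Lipschitz constant of $f(\cdot,z)$ on $\mathcal W$ and the norms of its gradients there are at most $\bar L=CX\sqrt H\Lambda^{H-1}$. With the ReLU gates held fixed, its Hessian has operator norm at most $CH(X^2\Lambda^{2H-2}+X\Lambda^{H-2})$.*

*Moreover, there is $c=c(n,\Lambda,\bar L)$ such that, with probability at least $1-1/m$, the risk and empirical risk differ by at most $c\sqrt{\log m/m}$ throughout $\mathcal W$.*

The proof is in Appendix C. It is not needed for part (i).

*Proof of Theorem 5.1.* For (i), substitute (5) into (4). This implies (1) because $\tau^\rho\le\tau\le2^\tau$ and $\log m\ge1$. Part (ii) follows from Proposition 5.2, since the iterates lie in $\mathcal W$ and the first term on the right of (1) is nonnegative. ∎

### 5.2 Two Counterexamples

The source paper uses $K_S$ as a difference quotient in its Theorem 4.3 and bounds it through the Hessian in its Proposition 5.3. The two quantities differ, because the gradient jumps when a gate switches. The following examples explain why Theorem 5.1 keeps them apart. Both have a single label and $\tau=1$.

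**Example 5.3 (The difference quotient can grow with $m$).** Let $x$ be uniform on $\{0,1\}$, let the output be $v\,\mathrm{ReLU}(ux)$, and let the loss be $\ell(s)=1/(1+e^{-s})$. Fix $\alpha_0\in(0,1]$ and start at $(u,v)=(1,2)$.

A step does nothing unless $x=1$ and $u>0$. In that case it maps $(u,v)$ to $(u-\eta v,\,v-\eta u)$, where $\eta=\alpha_t\ell'(uv)$. Both coordinates decrease and $v-u$ increases. So while $u>0$ we have $1\le v\le2$ and $\alpha_t/10\le\eta\le1/4$. The weights therefore stay in $[-1/2,2]$, and N1–N3 hold.

With probability tending to 1, each input occurs at least $m/3$ times in $S$. Consider an order that presents $\lceil\sqrt m\rceil$ zeros and then all the ones. Since $\alpha_t\ge\alpha_0/t$, for large $m$ the weight $u$ becomes nonpositive at some step $t\in(\sqrt m,m/3]$. Then $\nabla f(w_t,1)=0$, so

$$\frac{\|\nabla f(w_{t-1},1)-\nabla f(w_t,1)\|}{\|w_{t-1}-w_t\|}=\frac1{\alpha_t}\ge\frac{\sqrt m}{\log m}.$$

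This is a lower bound for $K_S$ as defined in Section 4.1 of the source paper. It is also one for Definition 4.1: replacing the input at step $t$ by 0 gives $w'_t=w_{t-1}$, and the next input is 1.

**Example 5.4 (Derivative bounds do not give an absolute $c$).** Given $m$, put $\alpha_0=\rho/2$ and $\epsilon=\alpha_0/(4m)$. Let $x$ be uniform on the standard basis of $\mathbb R^{m^2}$, and let the output be $v\,\mathrm{ReLU}(\langle u,x\rangle)$. Start with $v=1$ and every $u_k=\epsilon$. Choose a smooth nondecreasing loss as in N3 with $\ell(s)=0$ for $s\le\epsilon/4$ and $\ell(s)=1/2+s$ on $[\epsilon/2,2\epsilon]$.

The first visit to the $k$-th basis vector lowers $v$ by $\alpha_t\epsilon$, so $v\ge3/4$ throughout. It also sets $u_k=\epsilon-\alpha_tv<0$, after which that input has loss 0 and causes no further movement. Thus $R_e=0$ and $R\ge1/3$.

At every iterate and every input, the gradient has norm at most $\sqrt2$ and the Hessian has norm at most 1. With $L_S=L_g=\sqrt2$, $K_S=1$ and an absolute $c$, the right side of (1) would tend to 0.

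Nor is it enough to measure $L_g$ between different orderings of the same sample. With probability at least $1/2$ the training inputs are distinct. All orderings then produce the same function $f(w_T,\cdot)$, so this version of $L_g$ is 0.

### 5.3 Discussion on the Scope of the Results

- *Other architectures and schedules.* Theorems 3.2 and 4.2 use neither the form of the network nor the distribution of the visiting order. Part (i) applies whenever S1 or S2 holds.
- *Other normalizations.* If $K_S$ depends on $r$, the factors containing it stay inside $\mathrm E_r$. For a loss in $[0,M]$, applying Theorem 3.2 to $h/M$ multiplies only the square root term by $M$.
- *What is not claimed.* We do not decide whether the Hessian reading admits a constant $c$ that depends on the depth and the bounds in N3 but not on the layer sizes.

## 6 Conclusion

The bound (1) follows from one telescoping sum and one comparison of volumes. Working with total influence lets us fix the randomness of SGD, which places the absolute value inside the expectation and avoids the exponential factor $2^\tau$. For ReLU networks, it remains to find conditions on the data under which the difference quotient $K_S$ is small.

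## A A Packing Inequality and the Proof of Theorem 3.2

We use Doob's maximal inequality in the following form: a nonnegative martingale with mean $\mu$, indexed by a countable set of times, takes a value of at least 1 with probability at most $\mu$.

Let $p(x)=e^x/(2\cosh x)$. Then $p(x)+p(-x)=1$. Since $(\log p)'=1-\tanh$ lies in $(0,2)$, we have $p(y)\ge p(x)e^{-2|x-y|}$, and hence

$$p(x)-p(y)\le2|x-y|\,p(x).\tag{6}$$

**Lemma A.1.** *For each $\sigma\in\{-1,1\}^m$ let $a(\sigma)\in\mathbb R^m$ and $\gamma(\sigma)\in[0,\infty)^m$. Suppose that, whenever $\sigma$ and $\sigma'$ differ exactly on $J$,*

$$2|a_i(\sigma)-a_i(\sigma')|\le\max\{\gamma_J(\sigma),\gamma_J(\sigma')\}\quad\text{for all }i\in J.$$

*Then*

$$\sum_\sigma\big(1-\gamma_{[m]}(\sigma)\big)_+\prod_{i=1}^mp\big(\sigma_ia_i(\sigma)\big)\le1.$$

*Proof.* Put $\theta_i(\sigma)=p(a_i(\sigma))$. Let $Q_\sigma\subseteq(0,1)^m$ be the box whose $i$-th side is $(0,\theta_i(\sigma))$ if $\sigma_i=1$ and $(\theta_i(\sigma),1)$ if $\sigma_i=-1$. This side has length $p(\sigma_ia_i(\sigma))$. For $\xi\in Q_\sigma$, set

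$$u_i=\frac{|\xi_i-\theta_i(\sigma)|}{p(\sigma_ia_i(\sigma))}.$$

Trim $Q_\sigma$ by removing each $\xi$ for which some nonempty $J$ satisfies $\max_{i\in J}u_i<\gamma_J(\sigma)$. It suffices to show that the trimmed boxes are disjoint and that $Q_\sigma$ loses at most a fraction $\gamma_{[m]}(\sigma)$ of its volume.

*Disjointness.* Let $\xi\in Q_\sigma\cap Q_{\sigma'}$, where $\sigma$ and $\sigma'$ differ exactly on $J\ne\emptyset$. By symmetry, assume $\gamma_J(\sigma)\ge\gamma_J(\sigma')$. For $i\in J$, the coordinate $\xi_i$ lies strictly between $\theta_i(\sigma)$ and $\theta_i(\sigma')$. By (6),

$$|\xi_i-\theta_i(\sigma)|<p(\sigma_ia_i(\sigma))-p(\sigma_ia_i(\sigma'))\le\gamma_J(\sigma)\,p(\sigma_ia_i(\sigma)).$$

So $\xi$ is removed from $Q_\sigma$.

*Volume lost.* Fix $\sigma$ and omit it from the notation. We may assume $\gamma_{[m]}<1$. If $\xi$ is uniform in $Q$, the $u_j$ are independent and uniform on $(0,1)$. Given $u_j<s$, the variable $u_j$ is uniform on $(0,s)$. Therefore

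$$M_s=\frac1s\sum_{j=1}^m\gamma_j\mathbf 1\{u_j<s\}$$

is a nonnegative martingale as $s$ decreases through the rationals of $(0,1]$, and its mean is $\gamma_{[m]}$. If $\xi$ is removed because of $J$, then $M_s\ge\gamma_J/s\ge1$ for any rational $s\in(\max_{i\in J}u_i,\gamma_J]$. By Doob's inequality, removal has probability at most $\gamma_{[m]}$. ∎

*Proof of Theorem 3.2.* Fix $r$ and omit it from the notation. For $\sigma\in\{-1,1\}^m$, let $S_\sigma$ be the sample whose $i$-th point is $Z_i$ if $\sigma_i=1$ and $Z_{m+i}$ otherwise. Put

$$a_i(\sigma)=\lambda\big(h(S_\sigma,Z_{m+i})-h(S_\sigma,Z_i)\big),\qquad\gamma(\sigma)=4|\lambda|\,b(S_\sigma).$$

If $\sigma$ and $\sigma'$ differ exactly on $J$, then $(S_\sigma,S_{\sigma'})$ has the law of $(S,S^J)$. There are finitely many pairs, and all $2m$ points a.s. lie in $\operatorname{supp}(D)$. So by (2) the hypothesis of Lemma A.1 holds almost surely. As $\cosh a_i(\sigma)\le\cosh\lambda\le e^{\lambda^2/2}$, the lemma gives

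$$2^{-m}\sum_\sigma\big(1-4|\lambda|B(S_\sigma)\big)_+\exp\Big(\sum_i\sigma_ia_i(\sigma)\Big)\le e^{m\lambda^2/2}.$$

The $m$ points not selected by $\sigma$ are independent of $S_\sigma$, so $\mathrm E[\sum_i\sigma_ia_i(\sigma)\mid S_\sigma]=\lambda m\Delta(S_\sigma)$. Take expectations and apply Jensen's inequality to each term conditionally on $S_\sigma$. Since every $S_\sigma$ has law $D^m$, this proves (3).

For (4), write $\varepsilon=\sqrt{\log m/m}$, so that $1/m\le\varepsilon\le1$. For an integer $k\ge1$, take $\lambda=\pm1/(8k)$ in (3). The factor $(1-4|\lambda|B)_+$ is at least $1/2$ when $B\le k$, so Markov's inequality gives

$$\Pr_{S,r}\Big\{B\le k\ \text{ and }\ |\Delta|>24k\varepsilon^2+\frac1{16k}\Big\}\le\frac4{m^3}.$$

These events are empty for $k>m$, because $|\Delta|\le1$. Their union $F$ thus has probability at most $4/m^2$. Outside $F$, the choice $k=\lceil B+1/\varepsilon\rceil\le B+2/\varepsilon$ yields $|\Delta|\le24B\varepsilon^2+49\varepsilon$.

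By Markov's inequality again, $\Pr_r(F)\le4/m\le4\varepsilon$ with probability at least $1-1/m$ over $S$. For such $S$, using $|\Delta|\le1$ on $F$, we get $\mathrm E_r|\Delta|\le24\,\mathrm E_r[B]\,\varepsilon^2+53\varepsilon$. ∎

## B Weighted Support Stability of SGD Proved

*Proof of Theorem 4.2.* Suppose $L_S,K_S,L_g$ control $(S,S^J)$, and let $\delta_t=\|w_t-w'_t\|$. Then $\delta_0=0$ and

$$\delta_t\le(1+\alpha_tK_S)\,\delta_{t-1}+2\alpha_tL_S\mathbf 1\{i_t\in J\}.$$

Set $P_t=\prod_{s=t+1}^T(1+\alpha_sK_S)$. Unrolling the recursion gives, for all $z\in\operatorname{supp}(D)$,

$$|f(w_T,z)-f(w'_T,z)|\le L_g\delta_T\le b_J,\qquad\text{where }b_j=2L_SL_g\sum_{t:\,i_t=j}\alpha_tP_t.$$

Define the weights of each sample by this formula, using its own constants. Under S2 we have proved (2). Under S1 we have proved it for $|J|=1$, which suffices.

Since $\alpha_tK_SP_t=P_{t-1}-P_t$ and $P_T=1$, the total influence is

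$$B=2L_SL_g\sum_{t=1}^T\alpha_tP_t=2L_SL_g\,\frac{P_0-1}{K_S}.$$

When $K_S=0$, this quotient and $U$ are read as limits.

We have $0<\rho<1$ and $T^\rho=\log m$. Hence $\sum_t\alpha_t\le A:=\alpha_0T^\rho/\rho$ and $P_0\le e^{K_SA}=m^{\alpha_0K_S/\rho}$. Concavity gives $1-e^{-\tau^\rho y}\le\tau^\rho(1-e^{-y})$ for $y\ge0$. Taking $y=\alpha_0K_Sm^\rho/\rho$, we conclude that

$$\frac{P_0-1}{K_S}\le e^{K_SA}\,\frac{1-e^{-K_SA}}{K_S}\le m^{\alpha_0K_S/\rho}\,\tau^\rho\alpha_0U.\qquad∎$$

## C Neural Networks: Proof of Proposition 5.2

ReLU is 1-Lipschitz and vanishes at 0. So within $\mathcal W$, changing one matrix $W_l$ by $V_l$ changes the output by at most $X\Lambda^{H-1}\|V_l\|_F$. Changing the layers in turn and applying Cauchy–Schwarz gives the Lipschitz bound $\bar L$.

With the gates fixed, the output is $W_HG_{H-1}W_{H-1}\cdots G_1W_1x$ for diagonal 0–1 matrices $G_l$. A unit direction $(V_1,\dots,V_H)$ satisfies $\sum_l\|V_l\|_F\le\sqrt H$. By the product rule, the first and second derivatives of the output in this direction have absolute value at most $X\sqrt H\Lambda^{H-1}$ and $XH\Lambda^{H-2}$. The chain rule gives the gradient and Hessian bounds.

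Finally, $\mathcal W\subseteq[-\Lambda,\Lambda]^n$. Divide this cube into $N=\lceil2\Lambda m\sqrt n\rceil^n$ cells of diameter at most $1/m$, and choose a point of $\mathcal W$ in each cell that meets $\mathcal W$. By Hoeffding's inequality, the risk and empirical risk at a fixed point differ by more than $s$ with probability at most $2e^{-2ms^2}$. A union bound and the Lipschitz bound show that, with probability at least $1-1/m$, they differ throughout $\mathcal W$ by at most

$$\sqrt{\frac{\log(2Nm)}{2m}}+\frac{2\bar L}{m}\le c(n,\Lambda,\bar L)\sqrt{\frac{\log m}{m}}.\qquad∎$$
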